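\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\args}{\mathcal{A}}
\newcommand{\defrel}{\mathcal{D}}
\newcommand{\kb}{\mathcal{K}}
\newcommand{\rul}{\mathsf{R}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\AFd}{\mathsf{AF}^{\mathrm{der}}}
\newcommand{\AFs}{\mathsf{AF}^{\mathrm{set}}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\odd}{\operatorname{odd}}

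\title{Count-Preserving Instantiation by Uncertain Rules Is Undecidable\\ for ABA with Assumption Sets as Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured argumentation frameworks with uncertain components have been compared with abstract ones through the sets of graphs (completions) that they generate. Reasoning about how many completions support a claim needs more: an instantiation must also generate each graph in the right proportion. We show that this requirement makes instantiability undecidable for assumption-based argumentation (ABA) with uncertain rules, when sets of assumptions serve as arguments. No algorithm decides whether a given finite set of graphs is generated by a finite framework with all its members occurring exactly equally often. In fact, every recursively enumerable set of dyadic numbers in $[0,1]$ is the set of instantiable points on some line segment of weightings of a finite set of graphs. The latter result also holds for independent rules with finite decimal probabilities; we do not settle the cases of arbitrary rational or real probabilities. By contrast, instantiability is decidable if counts are ignored or if derivations serve as arguments. In order-theoretic terms, we prove that it is undecidable whether a finite poset is the image of a finite Boolean lattice under a monotone map with fibres of equal size.
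\end{abstract}

%=====================================
\section{Introduction}\label{sec:intro}
%=====================================

An agent who enters a debate seldom knows which inference rules the other side is prepared to use. A simple model of this situation marks some rules as uncertain and considers every way of keeping or discarding them. Each choice yields an argumentation graph, called a \emph{completion}. Abstract models of uncertainty describe such graphs directly, without mentioning rules. This raises the question of which abstract models have a structured \emph{instantiation}.

\citet{PY} study this question by comparing \emph{sets} of completions. That is the right comparison if one asks whether a claim is accepted in some completion or in all of them. However, an agent may also ask in what \emph{share} of the completions it is accepted \citep{FFFM}. Since different choices of rules can give the same graph, an abstract model and its instantiation may disagree about such shares. They agree on all properties of completions exactly when each graph occurs in the same proportion on both sides. Our research question is which proportions uncertain rules can produce.

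We address it in assumption-based argumentation (ABA), which has two customary notions of argument: derivations and sets of assumptions. Proietti and Yuste-Ginel work with the first. In closing, they point out that the second leads to a different kind of abstract uncertainty. We show that, once completions are counted, the difference is that between a decidable and an undecidable problem.

For derivations, instantiability is decidable, and if auxiliary arguments are allowed it is described by an explicit formula. For assumption sets, the attainable \emph{sets} of completions also have a simple description. The attainable \emph{proportions} have no computable description at all:
\begin{itemize}
\item It is undecidable whether a given finite set of graphs is generated by a finite ABA framework with uncertain rules in such a way that all its members occur equally often (Theorem~\ref{thm:even}). Neither the input nor the framework contains any number.
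\item For every recursively enumerable (r.e.) set $W$ of dyadic numbers in $[0,1]$, there are two weightings $\mu_0,\mu_1$ of one finite set of graphs such that $(1-\theta)\mu_0+\theta\mu_1$ is attainable iff $\theta\in W$ (Theorem~\ref{thm:re}).
\end{itemize}
Thus the search for an exact abstract counterpart of structured uncertainty meets a limit in principle: in this setting, no class of models with decidable membership is such a counterpart. The second result extends to rules with independent decimal probabilities. Undecidability also extends to ASPIC$^+$, if one records which of a given set of claims have an argument. All these statements concern exact proportions.

The proof has three steps. First, we translate instantiations into monotone functions of independent coins. Second, we construct distributions that force any such function to contain hidden independent events whose probabilities solve a given polynomial equation. The distributions must do this without revealing the solution, and we achieve it by a zero-knowledge construction. Third, since the hidden probabilities are dyadic numbers in $[0,1]$, we prove that every r.e.\ set of such numbers is Diophantine even when all unknowns are confined to that range.

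Section~\ref{sec:state} discusses earlier work and Section~\ref{sec:background} gives the definitions. Section~\ref{sec:decidable} treats the decidable cases. Section~\ref{sec:main} proves the main results, which Section~\ref{sec:other} transfers to other settings. Section~\ref{sec:conclusion} lists what is left open.

%=====================================
\section{State of the Art and Contribution}\label{sec:state}
%=====================================

Incomplete abstract frameworks \citep{Baumeister} treat arguments or defeats as freely optional. Adding dependencies among uncertain defeats makes it possible to describe any finite set of graphs on a common finite set of arguments \citep{FFF}. \citet{PW} warned that abstract models may lack a sensible structured reading. The closest work to ours is that of \citet{PY}, who examine this issue for uncertain rules and premises. Among other results, they show that derivation-based ABA with uncertain rules is strictly less expressive than abstract frameworks with implicative dependencies. \citet{Yuste} carries out a similar study for uncertain preferences. We take our model of uncertain rules from Proietti and Yuste-Ginel, and our notion of equivalence is theirs with weights added.

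Weighted sets of graphs are the objects of the constellation approach to probabilistic argumentation \citep{LON}. Probabilities on structured components go back at least to \citet{DT}, and \citet{Riveret} show that not every distribution on subgraphs comes from a distribution on sets of rules. We know of no earlier undecidability result for the instantiation of finite abstract frameworks.

The underlying mathematical question is which distributions are monotone images of finitely many independent coins. Such distributions are positively associated \citep{Harris}. \citet{Kahn}, answering a question of Steif, showed that this condition is not sufficient, and \citet{Gladkov} found a further necessary inequality. Those works allow coins of arbitrary bias. For fair coins, our results show that no computable list of tests yields a decision procedure. This is similar in spirit to the undecidability theorem of \citet{HN} for graph densities, although the proofs are different.

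Several ingredients are borrowed. The equality case of Harris's inequality (Lemma~\ref{lem:harris}) is well known. The masking in Theorem~\ref{thm:hiding} is the randomisation of group products of \citet{Kilian}, checked locally as in two-prover zero-knowledge proofs \citep{DFKNS}. Treating queries as observed independent variables is familiar from Bell scenarios \citep{Fritz}. Section~\ref{sec:dioph} uses the Davis--Putnam--Robinson--Matiyasevich theorem \citep{Matiyasevich} and adapts the Pell-equation congruences in its proof, as presented by \citet{Davis}. Defining integrality at a prime by quadratic forms, as we do in Section~\ref{sec:other}, is an idea of \citet{Robinson}. Her method also gives undecidability for equations over \emph{all} dyadic numbers, but this does not suffice here, because probabilities are bounded. Our main technical contributions are Theorems~\ref{thm:hiding} and~\ref{thm:dprm}. The propositions of Section~\ref{sec:decidable} are elementary and serve to locate the boundary.

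%=====================================
\section{Uncertain Rules and Their Completions}\label{sec:background}
%=====================================

\subsection{Two Notions of Argument}

An \textbf{abstract argumentation framework} (AF) is a pair $\ang{\args,\defrel}$, where $\args$ is a set of arguments and $\defrel\subseteq\args\times\args$ is the defeat relation \citep{Dung}. Argumentation semantics play no role below.

\begin{definition}[\citealp{BDKT,Toni}]
An \textbf{ABA framework} $\mathsf{B}=\ang{\mathcal{L},\rul,\kb,\overline{\,\cdot\,}}$ consists of a finite set $\mathcal{L}$ of formulas, a set $\rul\subseteq\wp(\mathcal{L})\times\mathcal{L}$ of rules, a set $\kb\subseteq\mathcal{L}$ of assumptions, and a map giving each $a\in\kb$ a contrary $\overline a\in\mathcal{L}$. A rule with empty body is a \textbf{fact}. The framework is \textbf{flat} if no assumption is the head of a rule.

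A \textbf{derivation} of $\varphi$ is either the assumption $\varphi$ itself, or a rule with head $\varphi$ together with one derivation of each formula in its body. Derivations are finite. We associate two AFs with $\mathsf{B}$.
\begin{itemize}
\item The arguments of $\AFd(\mathsf{B})$ are the derivations. $A$ defeats $A'$ iff $A$ derives the contrary of an assumption used in $A'$.
\item The arguments of $\AFs(\mathsf{B})$ are the subsets of $\kb$. $X$ defeats $Y$ iff, for some $a\in Y$, there is a derivation of $\overline a$ that uses only assumptions in $X$.
\end{itemize}
\end{definition}

\begin{definition}[\citealp{PY}]
A \textbf{rule-incomplete ABA framework} (rul-IABAF) $\I$ is an ABA framework whose rules are partitioned into fixed rules $\rul^F$ and uncertain rules $\rul^?$. For $\omega\subseteq\rul^?$, the \textbf{rule-completion} $\I_\omega$ is the ABA framework with rules $\rul^F\cup\omega$.
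\end{definition}

\subsection{Counting Completions}

We now keep track of how often each graph arises.

\begin{definition}\label{def:profile}
A \textbf{profile} is a finite set of AFs, its \emph{members}, with positive weights that add up to $1$. Two profiles are \textbf{equivalent} if a single bijection between their arguments maps the members of one onto the members of the other and preserves weights.

The \textbf{set-based profile} of a rul-IABAF $\I$ is the distribution of $\AFs(\I_\omega)$ for a uniformly chosen $\omega\subseteq\rul^?$. The \textbf{derivation-based profile} is defined in the same way from $\AFd$. A profile is \textbf{instantiable} if it is equivalent to the set-based profile of some rul-IABAF. A finite non-empty set of AFs is \textbf{evenly instantiable} if it is instantiable when all its members have the same weight.
\end{definition}

Dropping the weights gives the equivalence of Proietti and Yuste-Ginel. In an abstract incomplete framework, with or without dependencies, every graph counts once. Hence a count-preserving instantiation of such a framework is an even instantiation of its set of completions.

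\begin{example}
Let $\kb=\{a,b,c\}$, let the facts $p$ and $q$ be uncertain, and let the fixed rules be $\ang{\{a,p\},\overline b}$, $\ang{\{a,q\},\overline b}$ and $\ang{\{a,p,q\},\overline c}$. The derivation-based profile has four members, each of weight $1/4$. The set-based profile has three: $\{a\}$ defeats neither $\{b\}$ nor $\{c\}$ with weight $1/4$, only the former with weight $1/2$, and both with weight $1/4$. Thus $b$ is attacked in three quarters of the rule-completions, but in two thirds of the graphs.
\end{example}

Most of our proofs also cover unequal probabilities. Throughout, $\Lambda$ denotes a subring of $\RR$ containing $1/2$. The smallest one is the ring $\DD=\ZZ[1/2]$ of \textbf{dyadic numbers}. A profile is \textbf{$\Lambda$-instantiable} if it is equivalent to the distribution of $\AFs(\I_\omega)$ for some $\I$ whose uncertain rules are put into $\omega$ independently, each with some probability in $\Lambda$. In decision problems, profiles are given explicitly, with finite members and rational weights.

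%=====================================
\section{The Decidable Cases}\label{sec:decidable}
%=====================================

We first ignore the weights. Call an AF on $\wp(\kb)$ \textbf{collective} if there are upward closed families $\mathsf{Att}(a)\subseteq\wp(\kb)$, for $a\in\kb$, such that $X$ defeats $Y$ iff $X\in\mathsf{Att}(a)$ for some $a\in Y$.

\begin{proposition}\label{prop:sets}
Let $\kb$ be finite. A set $S$ of AFs on $\wp(\kb)$ equals $\{\AFs(\I_\omega)\mid\omega\subseteq\rul^?\}$ for some rul-IABAF $\I$ with assumptions $\kb$ iff its members are collective and it has a least and a greatest member under inclusion of defeats.
\end{proposition}

\begin{proof}
{[$\Rightarrow$]} Every $\AFs(\I_\omega)$ is collective, and its defeats grow with $\omega$.

[$\Leftarrow$] Take distinct fresh contraries and one uncertain fact $c_F$ for each $F\in S$. Add fixed rules with head $\overline a$ and the following bodies: $X$, if $X$ defeats $\{a\}$ in the least member; $X\cup\{c_F\}$, if it does so in $F$; and $X\cup\{c_F,c_{F'}\}$ for all $F\ne F'$, if it does so in the greatest member. Keeping no fact gives the least member, keeping only $c_F$ gives $F$, and keeping several gives the greatest member.
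\end{proof}

Trying all renamings of arguments therefore decides the unweighted problem. With derivations, weights cause no difficulty either.

\begin{proposition}\label{prop:der}
It is decidable whether a profile is equivalent to the derivation-based profile of a rul-IABAF. The same holds if weights are ignored.
\end{proposition}

\begin{proof}
Suppose that the profile has $n$ arguments in all. Deleting rules that occur in no derivation leaves the profile of a framework unchanged. Every assumption, and every formula in a remaining rule, is the conclusion of one of the $n$ derivations. With the contraries, $2n$ formulas suffice. So there are finitely many candidates, and for each we can generate derivations until they are exhausted or number more than $n$.
\end{proof}

One might suspect that this is only because derivations leave no room for hidden structure. So let $\ang{\args,\defrel}$ be a finite AF, and let $\mu$ be a distribution on its induced subgraphs, which we identify with subsets of $\args$. Call $\mu$ a \textbf{trace} of $\I$ if $\args$ can be identified with \emph{some} of the derivations of $\I$ so that restricting the derivation-based profile to them gives $\mu$. The following criterion is the counting version of a familiar M\"obius inversion for random sets \citep[see][]{FGS}.

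\begin{proposition}\label{prop:trace}
For $C\subseteq\args$ let $\lambda(C)=\mu(\{X\mid\args\setminus C\subseteq X\})$. Then $\mu$ is a trace of a rul-IABAF iff $\lambda(\varnothing)>0$ and
\[
m(B)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}\log_2\lambda(C)
\]
is a non-negative integer for every non-empty $B\subseteq\args$.
\end{proposition}

\begin{proof}
{[$\Rightarrow$]} For $B\neq\varnothing$, let $n(B)$ count the uncertain rules whose set of users in $\args$ is exactly $B$. A derivation is present iff all its rules are. Hence
\[
\log_2\lambda(C)=-\sum_{B\ne\varnothing}n(B)+\sum_{\varnothing\ne B\subseteq C}n(B),
\]
and M\"obius inversion gives $m(B)=n(B)$.

[$\Leftarrow$] Take $m(B)$ uncertain facts for each non-empty $B$, and an assumption $b_x$ with contrary $p_x$ for each $x\in\args$. Give $p_x$ one fixed rule, whose body consists of the facts for all $B\ni x$ and of all $b_y$ with $\ang{y,x}\in\defrel$. Identify $x$ with the unique derivation of $p_x$. The defeats among these derivations are those of $\defrel$. By the formula above and $\lambda(\args)=1$, the resulting trace has the same function $\lambda$, and $\lambda$ determines $\mu$ by inclusion--exclusion.
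\end{proof}

%=====================================
\section{Counting Completions with Assumption Sets}\label{sec:main}
%=====================================

\subsection{From Frameworks to Monotone Maps}

By a \textbf{system of coins} we mean a finite set $V$ and a random subset $\omega\subseteq V$ that contains the coins independently of each other. A coin is \emph{on} if it belongs to $\omega$.

\begin{definition}
A distribution $\mu$ on a finite poset $Q$ is \textbf{$\Lambda$-generated} if it is the distribution of $f(\omega)$ for some system of coins with probabilities in $\Lambda$ and some monotone $f:\wp(V)\to Q$. It is \textbf{fairly generated} if all probabilities can be taken to be $1/2$.
\end{definition}

\begin{fact}\label{fact:fair}
A distribution is $\DD$-generated iff it is fairly generated. Indeed, a coin of probability $k/2^e$ can be replaced by the increasing event that $e$ fair coins, read as a binary number, give at least $2^e-k$.
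\end{fact}

For $q\in Q$, let $F_q$ be the AF on $\wp(Q\cup\{*\})$, with $*$ a fresh element, in which $X$ defeats $Y$ iff $*\in X$ and $Y$ contains some $q'\le q$. Note that $q\le q'$ iff every defeat of $F_q$ is a defeat of $F_{q'}$. Let $\widehat\mu$ be the profile that gives $F_q$ the weight $\mu(q)$ whenever $\mu(q)>0$.

\begin{lemma}\label{lem:bridge}
The profile $\widehat\mu$ is $\Lambda$-instantiable iff $\mu$ is $\Lambda$-generated. It is instantiable iff $\mu$ is fairly generated.
\end{lemma}

\begin{proof}
{[$\Rightarrow$]} Delete the rules of probability $0$, fix those of probability $1$, and use the other uncertain rules as coins. After renaming arguments, each $\AFs(\I_\omega)$ is $F_q$ for a unique $q=f(\omega)$. Adding rules can only add defeats, so $f$ is monotone.

[$\Leftarrow$] Let $f:\wp(V)\to Q$ generate $\mu$. Take assumptions $Q\cup\{*\}$ with distinct fresh contraries, and an uncertain fact $c_v$ for each coin $v$, with the same probability. For all $\omega\subseteq V$ and $q\le f(\omega)$, add the fixed rule $\ang{\{*\}\cup\{c_v\mid v\in\omega\},\overline q}$. By monotonicity, $\overline q$ has a derivation in $\I_\omega$ iff $q\le f(\omega)$. Each such derivation uses exactly the assumption $*$. Hence $\AFs(\I_\omega)=F_{f(\omega)}$.
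\end{proof}

Harris's inequality says that any two increasing events $E,E'$ of a system of coins satisfy $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$ \citep{Harris}. It already shows that counting is a real constraint.

\begin{example}
Let $Q$ consist of a bottom, a top and six incomparable elements between them. By Proposition~\ref{prop:sets}, $\{F_q\mid q\in Q\}$ is a set of completions. It is not evenly instantiable. Split the six elements into two triples and add the top to each: this would give two increasing events of probability $1/2$ whose intersection has probability $1/8$.
\end{example}

We shall only need the equality case. A map on $\wp(V)$ \textbf{depends on} a coin if switching that coin changes its value at some $\omega$.

\begin{lemma}\label{lem:harris}
Suppose that no coin has probability $0$ or $1$. If two monotone maps from $\wp(V)$ to posets are independent as random variables, then there is no coin on which both depend.
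\end{lemma}

\begin{proof}
Let $v$ be a coin, of probability $p$. If a monotone map $f$ depends on $v$, then so does an increasing event of the form $f\ge q$. That event is more likely when $v$ is on than when it is off, by some amount $d>0$. Suppose that the second map gives such an event too, with difference $d'>0$. Condition on $v$ and apply Harris's inequality to the other coins. It follows that the two events have covariance at least $p(1-p)dd'>0$, against independence.
\end{proof}

\subsection{Hiding Independent Bits}

Lemma~\ref{lem:harris} allows a distribution to force certain probabilities to multiply. To encode an equation, however, we must write the distribution down without knowing those probabilities. The next theorem does this in general. It forces the presence of independent bits $\alpha_1,\dots,\alpha_r$ while revealing only the distribution of a chosen function $g(\alpha)$.

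\begin{theorem}\label{thm:hiding}
From a surjection $g:\{0,1\}^r\to\{0,1\}^s$ one can compute a finite poset $Q$ and distributions $\mu_y$ on $Q$ with dyadic values, for $y\in\{0,1\}^s$, with the following property. For every $\Lambda$ and every distribution $\nu$ on $\{0,1\}^s$, the mixture
\[
\mu[\nu]=\sum_y\nu(y)\,\mu_y
\]
is $\Lambda$-generated iff $\nu$ is the distribution of $g(\alpha)$ for some independent bits $\alpha_1,\dots,\alpha_r$ with probabilities in $\Lambda$.
\end{theorem}

\begin{proof}
We describe a masked computation of $g$, and then an experiment that inspects a small part of it. Monotonicity will force the parts to fit together.

\medskip\noindent[\textbf{The masked computation}]
Identify $\{0,1\}$ with $\FF_2$ and put $X=\FF_2^r\times\FF_2^s$. Let $\Gamma$ consist of all permutations of $X$ of the form
\[
(x,y)\mapsto(x+c,\;y+m(x)),\qquad c\in\FF_2^r,\quad m:\FF_2^r\to\FF_2^s\text{ any map}.
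\]
This is a group, it acts transitively on $X$, and its order is a power of $2$.

We write each $\alpha_j$ as a sum $u_{j,1}+u_{j,2}+u_{j,3}$ of three \emph{shares}. Put $\ell=6r+1$ and define $\gamma_1,\dots,\gamma_\ell\in\Gamma$ as follows. The first $3r$ maps correspond to the shares, and the one for $u_{j,i}$ adds $u_{j,i}$ to the $j$th coordinate of $x$. The next map adds $g(x)$ to $y$. The last $3r$ maps repeat the first $3r$. Thus each $\gamma_t$ involves at most one share, and $\gamma_\ell\cdots\gamma_1(0,0)=(0,g(\alpha))$.

Besides the shares, take variables $\pi_0,\dots,\pi_\ell$ (the \emph{masks}) and $h_1,\dots,h_\ell$ ranging over $\Gamma$, and $v_0,\dots,v_\ell$ ranging over $X$. Consider the equations
\begin{equation}\label{eq:checks}
v_0=\pi_0(0,0),\qquad h_t=\pi_t\gamma_t\pi_{t-1}^{-1},\qquad v_t=h_t(v_{t-1})\qquad(1\le t\le\ell).
\end{equation}
Every choice of shares and masks extends to a unique solution. By induction, every solution has $v_t=\pi_t\gamma_t\cdots\gamma_1(0,0)$, and therefore
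\begin{equation}\label{eq:output}
\pi_\ell^{-1}(v_\ell)=(0,g(\alpha)).
\end{equation}

\medskip\noindent[\textbf{The experiment}]
There are $r+1$ \emph{boxes}. Box $0$ holds all the variables. Its \emph{windows} are the sets of variables of the individual equations in \eqref{eq:checks}, the set $\{\pi_\ell,v_\ell\}$, and all subsets of these sets. For $j\ge1$, box $j$ holds the three shares of $\alpha_j$, and its windows are the sets containing at most one of them. In every box, singletons are windows and subsets of windows are windows. We regard assignments as sets of pairs (variable, value), and write $\top_j$ for the set of all such pairs for box $j$.

There are also \emph{cells}: three for each $j\ge1$, and $(\ell+1)\log_2|\Gamma|$ mask cells. A cell has one of three states, ordered as $\mathsf{low}<\mathsf{live}<\mathsf{high}$. A family of cells is $\mathsf{high}$ if some member is $\mathsf{high}$, $\mathsf{live}$ if all members are $\mathsf{live}$, and $\mathsf{low}$ otherwise. Let $\sigma_j$ be the state of the three cells for $j\geq 1$, let $\sigma_*$ be that of the mask cells, and let $\sigma_0$ be that of all cells. Thus $\sigma_0$ is determined by $\sigma_*,\sigma_1,\dots,\sigma_r$, and it is $\mathsf{live}$ iff all of these are.

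On input $\alpha\in\{0,1\}^r$, the experiment makes the following independent choices.
\begin{itemize}
\item It chooses the masks and all $u_{j,1},u_{j,2}$ uniformly. Together with $\alpha$, they determine a solution $w$ of \eqref{eq:checks}.
\item It makes each cell $\mathsf{low}$, $\mathsf{live}$ or $\mathsf{high}$ with probabilities $1/2$, $1/4$ and $1/4$.
\item It chooses a fair \emph{query bit} for each variable of each box. The \emph{query} $Z_j$ is the set of variables of box $j$ whose bit in that box is $1$.
\end{itemize}
The \emph{reply} of box $j$, for $0\le j\le r$, is
\[
A_j=\begin{cases}
\varnothing&\text{if }\sigma_j=\mathsf{low},\\
w|_{Z_j}&\text{if }\sigma_j=\mathsf{live}\text{ and }Z_j\text{ is a window},\\
\top_j&\text{otherwise.}
\end{cases}
\]
The \emph{outcome} is $(\sigma_*,\sigma_1,\dots,\sigma_r,Z_0,\dots,Z_r,A_0,\dots,A_r)$. Let $Q$ be the poset of all tuples of this type, ordered componentwise, with queries and replies ordered by inclusion.

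\medskip\noindent[\textbf{Claim 1.} The distribution of the outcome depends only on $g(\alpha)$]
Fix the states and the queries. The replies are then determined by at most one share of each $\alpha_j$ and by the variables in one maximal window of box $0$. That window contains at most one share. So the tuple $U$ of all shares involved contains at most two shares of each $\alpha_j$, and is uniform whatever $\alpha$ is. Now condition on all shares. There are four kinds of maximal window.
\begin{itemize}
\item For the first equation, $\pi_0$ is uniform and determines $v_0$.
\item For the second, $(\pi_{t-1},\pi_t)$ is uniform and, together with $U$, determines $h_t$.
\item For the third, $v_{t-1}$ is the image of a fixed point of $X$ under $\pi_{t-1}$, so it is uniform by transitivity. Given $\pi_{t-1}$, the element $h_t$ is uniform because $\pi_t$ is. Hence $(v_{t-1},h_t)$ is uniform, and it determines $v_t$.
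\item For $\{\pi_\ell,v_\ell\}$, the mask is uniform and $v_\ell=\pi_\ell(0,g(\alpha))$.
\end{itemize}
In each case the conditional distribution depends only on $U$ and $g(\alpha)$. This proves the claim.

\medskip
Let $\mu_y$ be the distribution of the outcome on any input $\alpha$ with $g(\alpha)=y$. Its values are dyadic. By Claim~1, running the experiment on \emph{any} random input for which $g(\alpha)$ has distribution $\nu$ gives $\mu[\nu]$. Such an input exists because $g$ is surjective. Hence $\mu[\nu]$ always has the following properties.
\begin{itemize}
\item[(P1)] If $\sigma_j=\mathsf{live}$ and $Z_j$ is a window, then $A_j$ is an assignment with domain $Z_j$.
\item[(P2)] Suppose $\sigma_0=\mathsf{live}$. If $Z_0$ is the set of variables of an equation in \eqref{eq:checks}, then $A_0$ satisfies it. If $Z_0=Z_j=\{u_{j,i}\}$, then $A_0=A_j$.
\item[(P3)] Given $\sigma_0=\mathsf{live}$ and $Z_0=\{\pi_\ell,v_\ell\}$, the value of $\pi_\ell^{-1}(v_\ell)$ under $A_0$ is $(0,y)$ with probability $\nu(y)$.
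\item[(P4)] Each query bit is fair. It is independent of every other query bit, of the states, and of the replies of the other boxes.
\item[(P5)] The variables $\sigma_*,(\sigma_1,A_1),\dots,(\sigma_r,A_r)$ are independent.
\end{itemize}
The first four are immediate. For (P5), these variables are independent given $\alpha$, and their distributions do not depend on $\alpha$, since each reply shows at most one share.

\medskip\noindent[$\Leftarrow$]
Let $\alpha$ consist of independent bits with probabilities in $\Lambda$, and let $g(\alpha)$ have distribution $\nu$. We implement a cell that carries a bit of probability $p$ by four coins, of probabilities $1/2,1/2,p,1-p$. The cell is:
\begin{itemize}
\item $\mathsf{high}$ if the first two coins are on;
\item $\mathsf{live}$ with value $1$ if the first and third are on and the second is off;
\item $\mathsf{live}$ with value $0$ if the second and fourth are on and the first is off;
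\item $\mathsf{low}$ otherwise.
\end{itemize}
The states have the required probabilities for every $p$, and a live cell has value $1$ with conditional probability $p$. Turning coins on never lowers the state and never changes the value of a cell that stays live.

Let the three cells for $j$ carry $\alpha_j,u_{j,1},u_{j,2}$, and let the mask cells carry fair bits that name $\pi_0,\dots,\pi_\ell$. Use one further fair coin for each query bit. A reply needs values only when all the cells that carry them are live. So the outcome is a function of the coins, and its distribution is $\mu[\nu]$.

This function is monotone. The states and the queries clearly are. Suppose that coins are turned on. If box $j$ was $\mathsf{low}$ or becomes $\mathsf{high}$, its reply can only grow. Otherwise it stays $\mathsf{live}$ and its values do not change. Its reply again can only grow, because its query does and subsets of windows are windows.

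\medskip\noindent[$\Rightarrow$]
Let a monotone $f:\wp(V)\to Q$ generate $\mu[\nu]$ with probabilities in $\Lambda$. We may assume that none of them is $0$ or $1$. Then (P1) and (P2) hold at every subset of $V$, and Lemma~\ref{lem:harris} applies.

For a query bit $z$, let $V_z$ be the set of coins on which it depends. By (P4) and Lemma~\ref{lem:harris}, these sets are pairwise disjoint, and the coins in $V_z$ affect nothing but $z$ and the reply of its box. As $z$ is monotone and not constant, it is $0$ when all of $V_z$ is off and $1$ when all of $V_z$ is on. Let $V^\circ$ be the set of remaining coins. The states are functions of $\eta=\omega\cap V^\circ$.

\medskip\noindent[\textbf{Claim 2.} If $\sigma_j(\eta)=\mathsf{live}$, there is an assignment $w_j(\eta)$ to all variables of box $j$ such that $A_j(\omega)=w_j(\eta)|_{Z_j(\omega)}$ whenever $\omega\cap V^\circ=\eta$ and $Z_j(\omega)$ is a window]
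For a window $Z$, let $\omega_Z$ be the union of $\eta$ and the sets $V_z$ for those query bits $z$ of box $j$ that belong to variables in $Z$. Take any $\omega$ with $\omega\cap V^\circ=\eta$ and $Z_j(\omega)=Z$. For each query bit $z$ of box $j$ in turn, switch all of $V_z$ on if $z=1$, and off if $z=0$. Each step leads to a comparable set of coins with the same state and query. By monotonicity and (P1), the replies before and after the step are comparable assignments with the same domain, so they are equal. The query coins of other boxes do not affect $A_j$. Hence $A_j(\omega)=A_j(\omega_Z)$.

Define $w_j(\eta)$ at a variable $x$ by the reply $A_j(\omega_{\{x\}})$. If $x\in Z$, then $\omega_{\{x\}}\subseteq\omega_Z$, and so $A_j(\omega_{\{x\}})\subseteq A_j(\omega_Z)$. This proves the claim.

\medskip
For $j\ge1$ and $\sigma_j(\eta)=\mathsf{live}$, let $\alpha_j(\eta)$ be the sum of the three shares in $w_j(\eta)$. Let $L$ be the event $\sigma_0=\mathsf{live}$. On $L$, Claim~2 and (P2) show that $w_0(\eta)$ solves \eqref{eq:checks} and has the same shares as the $w_j(\eta)$. So it satisfies \eqref{eq:output} with $\alpha=\alpha(\eta)$. The query $Z_0$ is independent of $\eta$. Therefore (P3) says that, given $L$, the variable $g(\alpha(\eta))$ has distribution $\nu$.

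By (P5) and Lemma~\ref{lem:harris}, the maps $\sigma_*,(\sigma_1,A_1),\dots,(\sigma_r,A_r)$ depend on pairwise disjoint sets of coins. By its definition, $\alpha_j$ is determined by the coins in the set for $(\sigma_j,A_j)$. Moreover, $L$ is an intersection of events, one determined by each of these sets. Hence the bits $\alpha_j$ are independent given $L$, and
\[
\Pr(\alpha_j=1\mid L)=4^3\,\Pr(\sigma_j=\mathsf{live}\text{ and }\alpha_j=1).
\]
The right-hand side is an integer polynomial in the probabilities of the coins, so it lies in $\Lambda$.
\end{proof}

\subsection{Encoding Polynomial Equations}

It remains to choose $g$ so that the hidden probabilities must solve a given equation.

\begin{theorem}\label{thm:poly}
From $P\in\ZZ[\theta,x_1,\dots,x_m]$ one can compute profiles $\mu_0,\mu_1$, with the same members and with dyadic weights, such that for every $\Lambda$ and every $\theta\in[0,1]$ the following are equivalent:
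\begin{itemize}
\item[(i)] $(1-\theta)\mu_0+\theta\mu_1$ is $\Lambda$-instantiable;
\item[(ii)] $\theta\in\Lambda$, and $P(\theta,x_1,\dots,x_m)=0$ for some $x_1,\dots,x_m\in\Lambda\cap[0,1]$.
\end{itemize}
Both profiles have the form $\widehat\mu$ for distributions on one finite poset.
\end{theorem}

\begin{proof}
Write $P=P^+-P^-$, where each of $P^\pm$ is a sum of fewer than $2^d$ monomials with coefficient $1$, repetitions allowed. Introduce two bits $c,c'$, then $d$ \emph{selector bits}, and $\max(1,\deg P)$ bits for each of $\theta,x_1,\dots,x_m$, called its \emph{copies}.

Define Boolean functions $\varphi^\pm$ as follows. The selector bits name a position in the list of monomials of $P^\pm$. If there is no such position, $\varphi^\pm$ is $0$. Otherwise it is the conjunction, over all factors $x^k$ of that monomial, of the first $k$ copies of $x$. Suppose that the bits are independent, the selector bits are fair, and the copies of each variable have its value as their probability. Then $\Pr(\varphi^\pm=1)=2^{-d}P^\pm$.

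For functions $\varphi,\psi$ not involving $c$, let $\mathsf{eq}(\varphi,\psi)$ be $\varphi$ if $c=1$ and $\neg\psi$ otherwise. When $c$ is fair, this function is $1$ with probability $1/2$ iff $\Pr(\varphi=1)=\Pr(\psi=1)$.

For a suitable $e$, let $g_1,\dots,g_{2^e-1}$ list, with repetitions if necessary, the following functions: $c$; $c'$; each selector bit; $\mathsf{eq}(b,b')$ for any two copies $b,b'$ of the same variable; and $\mathsf{eq}(\varphi^+,\varphi^-)$. Let $g_0$ be the first copy of $\theta$ if $c=1$, and $c'$ otherwise. None of these functions is constant; for $\mathsf{eq}(\varphi^+,\varphi^-)$ this holds because both $\varphi^\pm$ take the value $0$. By the preceding observations, (ii) holds iff independent bits with probabilities in $\Lambda$ can satisfy
\begin{equation}\label{eq:tests}
\Pr(g_0=1)=\tfrac14+\tfrac\theta2,\qquad\Pr(g_i=1)=\tfrac12\quad(1\le i<2^e).
\end{equation}

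Add $e$ bits that name an index $\iota$, and put $g=(\iota,g_\iota)$. This map is surjective. Let $\nu_\theta$ be the distribution in which $\iota$ is uniform and the last bit has the conditional probabilities in \eqref{eq:tests}. For independent bits, $g$ has distribution $\nu_\theta$ iff the index bits are fair and \eqref{eq:tests} holds. Finally, $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$, and $\nu_0,\nu_1$ are dyadic and everywhere positive. By Theorem~\ref{thm:hiding} and Lemma~\ref{lem:bridge}, the profiles $\widehat{\mu[\nu_0]}$ and $\widehat{\mu[\nu_1]}$ are as required.
\end{proof}

\subsection{Equations over Bounded Dyadic Numbers}\label{sec:dioph}

We now determine what condition (ii) can express when $\Lambda=\DD$. We use the following theorem of Davis, Putnam, Robinson and Matiyasevich: every r.e.\ subset of $\ZZ^k$ is a projection of the set of integer zeros of an integer polynomial \citep{Matiyasevich,Davis}. As our unknowns are bounded, large integers must be represented by ratios. The task is to express that a ratio is an integer.

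For $x=\pm2^kn$ with $n$ odd and positive, put $|x|_2=2^{-k}$ and $\odd(x)=n=|x|\,|x|_2$. Put $|0|_2=0$. Recall that $|x+y|_2\le\max(|x|_2,|y|_2)$, with equality if $|x|_2\ne|y|_2$. The symbol $\mid$ and all congruences refer to the ring $\DD$, whereas ``multiple'' means integer multiple. Thus $x\mid y$ and $y\ne0$ imply $\odd(x)\le\odd(y)$.

A \textbf{bounded system} is a finite set of polynomial equations over $\DD$ in which each unknown ranges over the dyadic numbers of an interval $[c,c+2^e]$, with $c\in\DD$ and $e\in\ZZ$. Affine substitutions turn all ranges into $\DD\cap[0,1]$. Summing squares and clearing denominators then gives a single integer polynomial. A bounded system may contain a condition $m\mid z$ on two polynomials, provided $|m|$ is bounded away from $0$ on the ranges, since the quotient is then bounded.

Let $T_k,U_k$, for $k\in\ZZ$, be the integer polynomials defined by
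\[
\bigl(b+\sqrt{b^2-1}\bigr)^k=T_k(b)+U_k(b)\sqrt{b^2-1}.
\]
Both sequences satisfy $Y_{k+1}=2bY_k-Y_{k-1}$. Also $T_{-k}=T_k$, $U_{-k}=-U_k$ and $U_k(1)=k$.

\begin{lemma}\label{lem:pell}
Let $b\in\DD$ with $0<b<1/8$, and put $\beta=|2b|_2$, so that $\beta\ge8$.
\begin{itemize}
\item[(i)] For $k\ge1$, $|T_k(b)|_2=2\beta^k$ and $|U_k(b)|_2=\beta^{k-1}$.
\item[(ii)] The solutions in $\DD$ of
\begin{equation}\label{eq:pell}
t^2+(1-b^2)u^2=1
\end{equation}
are the pairs $\pm(T_k(b),U_k(b))$ with $k\in\ZZ$. They satisfy $|t|\le1$ and $|u|<2$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) follows by induction, as the first term of the recurrence has the larger $2$-adic value.

For (ii), the bounds are clear. Solutions correspond to numbers $t+u\sqrt{b^2-1}$ of norm $1$, so the listed pairs are solutions. Conversely, let $(t,u)$ be a solution with $u\ne0$. Since $|u|<2$, we have $|u|_2\ge1$. Multiplying by $(b+\sqrt{b^2-1})^{\pm1}$ gives two solutions with second coordinates $bu\pm t$. Their sum $2bu$ has $2$-adic value $\beta|u|_2$, and their product $u^2-1$ has $2$-adic value at most $|u|_2^2$. So one of them has value at least $\beta|u|_2$, and the other has value at most $|u|_2/\beta$. Repeating the step with the latter, we must reach $u=0$, where $t=\pm1$.
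\end{proof}

Fix $a=1/16$, for which $\beta=8$. Write $\delta=\sqrt{a^2-1}$ and $\varepsilon=a+\delta$, and abbreviate $T_k(a),U_k(a)$ as $T_k,U_k$. Congruences in $\DD[\delta]=\DD\oplus\DD\delta$ are read coordinatewise.

\begin{lemma}\label{lem:div}
Let $l,n\ge1$ and $k\in\ZZ$.
\begin{itemize}
\item[(i)] If $|U_l|\ge1/2$, then $U_l^2\mid U_n$ iff $n$ is a multiple of $l\cdot\odd(U_l)$.
\item[(ii)] If $|T_n|\ge1/2$ and $T_n\mid U_k$, then $k$ is a multiple of $2n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $n=ql+d$ with $0\le d<l$. Modulo $U_l$ we have $\varepsilon^l\equiv T_l$ and $T_l^2\equiv1$, so $U_n\equiv T_l^qU_d$. Thus $U_l\mid U_n$ implies $U_l\mid U_d$. This is impossible for $d>0$, since then $U_d\ne0$ and
\[
\odd(U_d)<2\cdot8^{d-1}<8^{l-1}/2\le\odd(U_l).
\]
So both sides of (i) imply $d=0$. For $n=ql$, the binomial theorem gives $U_n\equiv qT_l^{q-1}U_l\pmod{U_l^2}$. Hence $U_l^2\mid U_n$ iff $U_l\mid q$, that is, iff $q$ is a multiple of $\odd(U_l)$.

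(ii) We have $\varepsilon^{2n}=2T_n\varepsilon^n-1\equiv-1\pmod{T_n}$. Write $k=2nq+d$ with $|d|\le n$. Then $T_n\mid U_d$. If $d\ne0$, then $U_d\neq 0$ and $\odd(U_d)<2\cdot8^{n-1}<8^n\le\odd(T_n)$, a contradiction.
\end{proof}

These two lemmas allow us to recognise integer ratios.

\begin{lemma}\label{lem:int}
There is a bounded system with parameters $x,y\in\DD\cap[-1,1]$ that is solvable iff $x=ky$ for some $k\in\ZZ$.
\end{lemma}

\begin{proof}
The unknowns are $b\in[\frac1{16},\frac3{32}]$ and $t_i\in[-1,1]$, $u_i\in[-2,2]$ for $1\le i\le4$, except that $u_2\in[\frac12,1]$ and $t_3\in[\frac12,\frac34]$. The conditions are:
\begin{itemize}
\item[(C1)] $(t_1,u_1)$, $(t_2,u_2)$ and $(t_3,u_3)$ solve \eqref{eq:pell} with parameter $a$, and $(t_4,u_4)$ solves it with parameter $b$;
\item[(C2)] $M\mid u_2$, where $M=3(2+x)(2+y)(2+t_1)$;
\item[(C3)] $u_2^2\mid u_3$;
\item[(C4)] $b\equiv a$, $t_4\equiv t_1$ and $u_4\equiv u_1$ modulo $t_3$;
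\item[(C5)] $b\equiv1$ and $x\equiv yu_4$ modulo $u_2$.
\end{itemize}
All moduli are at least $1/4$, so this is a bounded system.

\medskip\noindent[$\Rightarrow$]
By Lemma~\ref{lem:pell}, $(t_1,u_1)=\pm(T_i,U_i)$ and $(t_4,u_4)=\pm(T_j(b),U_j(b))$ for some $i,j\in\ZZ$. Likewise $u_2=\pm U_l$, $t_3=\pm T_n$ and $u_3=\pm U_n$, where we may take $l,n\ge1$ because $u_2\ne0$ and $t_3\ne\pm1$.

By (C3) and Lemma~\ref{lem:div}(i), $n$ is a multiple of $\odd(u_2)$. By (C4), $\varepsilon^j\equiv\pm\varepsilon^i\pmod{t_3}$, so $T_n\mid U_{j-i}$. By Lemma~\ref{lem:div}(ii), $j-i$ is a multiple of $n$. Hence $j\equiv i\pmod{u_2}$. Now (C5) gives
\[
u_4\equiv\pm U_j(1)=\pm j\equiv\pm i\pmod{u_2},
\]
and so $u_2\mid x-ky$ for some $k\in\{i,-i\}$.

For $z\in\DD\cap[-1,1]$ we have $\odd(2+z)\ge\max(1,|z|_2)$. This is clear if $z$ is an integer, and otherwise it follows from $|2+z|_2=|z|_2$ and $2+z\geq 1$. Also $|t_1|_2\ge1+|i|$, by Lemma~\ref{lem:pell}(i) and $T_0=1$. So if $x-ky\ne0$, then
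\[
\odd(x-ky)\le(1+|i|)\max(|x|_2,|y|_2)<\odd(M)\le\odd(u_2),
\]
where the last step uses (C2). This contradicts $u_2\mid x-ky$. Hence $x=ky$.

\medskip\noindent[$\Leftarrow$]
Let $x=ky$ and put $(t_1,u_1)=(T_k,U_k)$. The number $\varepsilon$ lies on the unit circle. It is not a root of unity, since $U_l\ne0$ for $l\ge1$. Hence the positive powers of any $\varepsilon^d$ with $d\ge1$ are dense in the circle.

The unit $\varepsilon$ has finite order in the finite ring $\DD[\delta]/M\DD[\delta]$. By density, some positive multiple $l$ of this order has $U_l\in[\frac12,1]$. Again by density, some positive multiple $n$ of $l\cdot\odd(U_l)$ has $T_n\in[\frac12,\frac34]$. Put $(t_2,u_2)=(T_l,U_l)$ and $(t_3,u_3)=(T_n,U_n)$. Then (C2) and (C3) hold.

Since $u_2\mid u_3$, we have $t_3^2\equiv1\pmod{u_2}$, so $t_3$ and $u_2$ are coprime. By the Chinese remainder theorem, the numbers $b$ with $b\equiv a\pmod{t_3}$ and $b\equiv1\pmod{u_2}$ form a coset of $t_3u_2\DD$. This coset is dense in $\RR$, so we can choose $b$ in the prescribed range. Put $(t_4,u_4)=(T_k(b),U_k(b))$. Then (C1) and (C4) hold, and $u_4\equiv k\pmod{u_2}$ gives (C5).
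\end{proof}

\begin{theorem}\label{thm:dprm}
For every r.e.\ set $W\subseteq\DD\cap[0,1]$ there is an integer polynomial $P$ such that, for $\theta\in\DD\cap[0,1]$, we have $\theta\in W$ iff $P(\theta,x_1,\dots,x_m)=0$ for some $x_1,\dots,x_m\in\DD\cap[0,1]$.
\end{theorem}

\begin{proof}
The set of integer pairs $(k_1,k_2)$ with $k_2\ge1$ and $k_1/k_2\in W$ is r.e. So it is the projection of the integer zeros of some polynomial $G(k_1,\dots,k_n)$. Take $d\geq\deg G$ and unknowns $y,z_1,\dots,z_n\in[-1,1]$. Using Lemma~\ref{lem:int}, require that $1,z_1,\dots,z_n$ are multiples of $y$. Add the polynomial equations
\[
y^dG(z_1/y,\dots,z_n/y)=0,\qquad\theta z_2=z_1.
\]
In a solution $y\ne0$, and the integers $k_i=z_i/y$ form a zero of $G$. Hence $\theta=k_1/k_2\in W$. Conversely, if $\theta\in W$, take a zero of $G$ with $k_1/k_2=\theta$, a sufficiently small $y=2^{-e}$, and $z_i=k_iy$. Turning this bounded system into a single equation gives $P$.
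\end{proof}

\subsection{Undecidability}

We can now say exactly which patterns of instantiability occur along line segments.

\begin{theorem}\label{thm:re}
A set $W\subseteq\DD\cap[0,1]$ is r.e.\ iff there are profiles $\mu_0,\mu_1$, with the same finite AFs as members and with dyadic weights, such that
\[
W=\{\theta\in[0,1]\mid(1-\theta)\mu_0+\theta\mu_1\text{ is instantiable}\}.
\]
In particular, there is a fixed finite set of AFs for which it is undecidable whether a given dyadic weighting is instantiable.
\end{theorem}

\begin{proof}
{[$\Rightarrow$]} Apply Theorem~\ref{thm:poly}, with $\Lambda=\DD$, to the polynomial of Theorem~\ref{thm:dprm}. By Lemma~\ref{lem:bridge} and Fact~\ref{fact:fair}, the resulting profiles are $\DD$-instantiable iff they are instantiable.

[$\Leftarrow$] One can enumerate all rul-IABAFs up to renaming, compute their set-based profiles, and test these for equivalence with a given profile.

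For the last statement, let $W$ contain $2^{-n}$ iff the $n$th Turing machine halts.
\end{proof}

The weights can be removed from the input altogether.

\begin{theorem}\label{thm:even}
The following problems are r.e.-complete, and hence undecidable.
\begin{itemize}
\item[(i)] Given a finite poset $Q$, is there a finite set $V$ and a monotone map from $\wp(V)$ onto $Q$ whose fibres all have the same size?
\item[(ii)] Given a finite set of AFs on a common finite set of arguments, is it evenly instantiable?
\end{itemize}
\end{theorem}

\begin{proof}
Both problems are r.e. Problem (i) asks whether the uniform distribution on $Q$ is fairly generated, so it reduces to (ii) by Lemma~\ref{lem:bridge}. The proof of Theorem~\ref{thm:re} shows that it is r.e.-hard to tell whether a dyadic distribution $\mu$ on a finite poset $Q$ is fairly generated. We reduce this problem to (i).

Choose $c$ such that all $n_q=2^c\mu(q)$ are integers. Replace each $q$ by a chain of $n_q$ elements. That is, let $Q'=\{(q,i)\mid q\in Q,\ 1\le i\le n_q\}$, where $(q,i)\le(q',i')$ iff $q<q'$, or $q=q'$ and $i\le i'$.

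The projection $Q'\to Q$ is monotone and sends the uniform distribution to $\mu$. So if $Q'$ is a positive instance of (i), then $\mu$ is fairly generated.

Conversely, let $f:\wp(V)\to Q$ fairly generate $\mu$. Adding unused coins, we may assume $|V|\ge c$. List each fibre $f^{-1}(q)$ in order of non-decreasing cardinality, and cut the list into $n_q$ consecutive blocks of size $2^{|V|-c}$. Send the $i$th block to $(q,i)$. This map to $Q'$ is monotone and has fibres of equal size.
\end{proof}

\begin{corollary}
No computable function of $|S|$ bounds the number of uncertain rules needed to instantiate evenly an evenly instantiable set $S$.
\end{corollary}

\begin{proof}
Apply such a bound to $S=\{F_q\mid q\in Q\}$. By the proof of Lemma~\ref{lem:bridge}, it would bound $|V|$ in Theorem~\ref{thm:even}(i), and exhaustive search would decide that problem.
\end{proof}

\subsection{Summary of Results}

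The following table gives the status of the instantiation problem for finite rul-IABAFs.

\begin{center}
\begin{tabular}{l|l|l}
Arguments & Sets of completions & Counted completions\\ \hline
Derivations & decidable (Prop.~\ref{prop:der}) & decidable (Props.~\ref{prop:der} and~\ref{prop:trace})\\
Assumption sets & decidable (Prop.~\ref{prop:sets}) & r.e.-complete (Ths.~\ref{thm:re} and~\ref{thm:even})
\end{tabular}
\end{center}

\begin{remark}[On the frameworks needed]
The frameworks built in Lemma~\ref{lem:bridge} are flat and non-recursive, and all their uncertain rules are facts. The other direction of that lemma holds for arbitrary rul-IABAFs. Hence Theorems~\ref{thm:re} and~\ref{thm:even} remain true under any of these restrictions.
\end{remark}

\begin{remark}[On correlation inequalities]
Take $W=\{2^{-n}\mid n\ge0\}$ in Theorem~\ref{thm:re}. A finite Boolean combination of polynomial inequalities defines a finite union of intervals on any line. So, already for one finite set of AFs, no such condition singles out the instantiable weightings among the dyadic ones.
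\end{remark}

%=====================================
\section{Other Probabilities and Other Structured Frameworks}\label{sec:other}
%=====================================

\subsection{Probabilistic Rules}

In applications, probabilities of rules are usually written as finite decimals, that is, as elements of $\ZZ[1/10]$. This extra freedom does not restore decidability.

\begin{theorem}\label{thm:decimal}
For every r.e.\ set $W\subseteq\DD\cap[0,1]$ there are profiles $\mu_0,\mu_1$, with the same members and with dyadic weights, such that for $\theta\in[0,1]$ the profile $(1-\theta)\mu_0+\theta\mu_1$ is $\ZZ[1/10]$-instantiable iff $\theta\in W$.
\end{theorem}

\begin{proof}
Let $x\in\ZZ[1/10]\cap[0,1]$ and put $a=(5x^2+2)/16$. We claim that $x\in\DD$ iff
\begin{equation}\label{eq:five}
a^2+2b^2+5c^2+10d^2=1
\end{equation}
has a rational solution $b,c,d$.

Since $-2$ is not a square modulo $5$, a non-zero number $u^2+2v^2$ has $5$-adic valuation twice the smaller of the valuations of $u$ and $v$. So $a^2+2b^2$ has even valuation, while $5(c^2+2d^2)$ is zero or has odd valuation. If their sum is $1$, then $a$ has non-negative valuation. Hence so does $x$, and $x\in\DD$.

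Conversely, let $x\in\DD$. We use the Hasse--Minkowski theorem: a non-degenerate rational quadratic form represents a non-zero rational number iff it does so over $\RR$ and over every $\QQ_p$ \citep[Ch.~IV]{Serre}. Apply it to the form $2b^2+5c^2+10d^2$ and the positive number $1-a^2$. Over $\QQ_5$ we have $a\equiv2$ and $(1-a^2)/2\equiv1$ modulo $5$, so the latter number is a square. For $p\ne5$ the form has a non-trivial zero, and therefore represents every number. For odd $p\neq 5$ this is because it has three unit coefficients, and for $p=2$ a zero is $(\sqrt{-15},2,1)$. This proves the claim.

Clearing odd denominators, \eqref{eq:five} has a rational solution iff $(wa)^2+2b^2+5c^2+10d^2=w^2$ has a solution in $\ZZ[1/10]$ with $b,c,d\in[0,1]$ and $w\in[\frac12,1]$. Take the polynomial of Theorem~\ref{thm:dprm}, and add this condition for $\theta$ and for each unknown. Substitute $w=(1+w')/2$, sum the squares and clear denominators. Theorem~\ref{thm:poly} with $\Lambda=\ZZ[1/10]$ now gives the result.
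\end{proof}

\begin{remark}
Applying Theorem~\ref{thm:poly} to $2x_1^2-1$ gives a profile with dyadic weights that is $\RR$-instantiable but not $\QQ$-instantiable. So irrational probabilities of rules can be unavoidable.
\end{remark}

\subsection{Claims in ASPIC$^+$}

What matters about assumption sets is that they do not distinguish different derivations of the same formula. The same happens in any structured formalism once we look at claims. Given a finite set $C$ of formulas, the \textbf{claim profile} of a framework is the distribution, over uniformly chosen completions, of the set of members of $C$ that are concluded by some argument. For ASPIC$^+$ with uncertain premises or rules we use the definitions of \citet{PY}.

\begin{proposition}
It is undecidable whether a given distribution on $\wp(C)$ is the claim profile of a finite ASPIC$^+$ framework with uncertain premises. The same holds for uncertain rules.
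\end{proposition}

\begin{proof}
Adding premises or rules only adds arguments, so every claim profile is fairly generated. Conversely, given a monotone $f:\wp(V)\to\wp(C)$, take a fresh formula $c_v$ for each coin. Make it an uncertain axiom or, respectively, the head of an uncertain rule with empty body. Add a fixed strict rule from $\{c_v\mid v\in\omega\}$ to each member of $f(\omega)$, and give every formula a fresh contradictory. The claim profile is the distribution of $f$. So the claim profiles are exactly the fairly generated distributions. Every finite poset embeds into a power set through its principal down-sets, so Theorem~\ref{thm:even}(i) applies.
\end{proof}

%=====================================
\section{Conclusions and Research Perspectives}\label{sec:conclusion}
%=====================================

We asked which abstract models of uncertainty can be instantiated by uncertain rules without changing the share of completions that have any given property. For ABA with derivations as arguments, an algorithm answers this question. With assumption sets as arguments, none does, and the attainable profiles are as complicated as arbitrary r.e.\ sets. The reason is that rules can carry independent hidden events that the completions constrain but do not reveal. A decidable abstract model of counted structured uncertainty must therefore include profiles that have no instantiation, or exclude some that have one.

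Three limits of our results suggest further work. First, we have not settled instantiability with arbitrary real or rational probabilities. Theorem~\ref{thm:poly} applies to both, but polynomial equations over the reals are decidable, so undecidability in that case would need a different idea. Second, our proofs rely on exact proportions. It would be useful to know whether instantiable profiles can be distinguished effectively from those at a prescribed distance from every instantiable one. Third, like Proietti and Yuste-Ginel, we have compared graphs rather than extensions. If only the shares of the extensions must be preserved, defeats among assumptions can act as negations, and our monotonicity argument no longer applies as it stands.

\end{document}
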